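# The exact cost of an unknown error covariance for variable selection in vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian variable selection in high-dimensional vector autoregressive (VAR) models becomes tractable under a pseudo-likelihood that treats the errors of different equations as uncorrelated. Information is lost in this way. We ask how much of it any procedure can recover, given that the error covariance may be impossible to estimate consistently.

We treat an arbitrary class of well-conditioned covariance matrices. With $p$ series and $n$ observations, the squared signal needed to select the parents of a series is at least $2v\log p/n$. Here $v$ is the mean squared error with which its innovation can be linearly predicted from the other innovations after $n(1+o(1))$ training observations. A closed-form pseudo-posterior, applied to an adjusted response, is strongly selection consistent at this threshold whenever the predictor can be computed from the observed series. We prove that this proviso is automatic when the VAR has $o(n/\log(np))$ nonzero coefficients, and verify it for standard predictors without that restriction.

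The lower bound rests on a dimension-free inequality. Under any prior on the covariance matrix, the Fisher information of the predictive density is at most the precision of the best linear predictor that has three more observations. As a by-product, regression adjustment is minimax among all estimators, up to three observations.

*Key words and phrases.* Vector autoregression, pseudo-likelihood, strong selection consistency, sharp threshold, nuisance parameter.

## 1. Introduction

A $p$-dimensional VAR model of lag $d$ is given by

$$X^t=\sum_{h=1}^d A_hX^{t-h}+\varepsilon^t,\qquad \varepsilon^t\overset{\text{i.i.d.}}{\sim}\mathcal N_p(0,\Sigma). \tag{1}$$

The nonzero entries of the transition matrices form the graph of interest, and $\Sigma$ is a nuisance parameter. Basu and Michailidis (2015) obtained estimation rates for sparse models of this kind. Ghosh, Khare and Michailidis (2021), henceforth GKM, combined a spike-and-slab prior with the pseudo-likelihood in which $\Sigma$ is taken to be diagonal. They proved *strong selection consistency*, meaning that the pseudo-posterior probability of the true graph tends to one. For uniformly stable models of bounded degree, their theorem requires the squared coefficients to be of larger order than $\log(np)/n$.

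GKM point out that discarding the error correlations costs efficiency, and argue that the cost is worth paying in high dimensions. Their analysis does not measure this cost, and the obvious benchmark is misleading. Write $\Omega=\Sigma^{-1}$. If $\Sigma$ were known, the noise variance in the first equation could be reduced from $\Sigma_{11}$ to $1/\Omega_{11}$, as in seemingly unrelated regressions (Zellner (1962)) and in sparse signal detection (Hall and Jin (2010)). When $p\gtrsim n$, however, $\Omega$ cannot in general be estimated consistently, and classical efficiency theory does not say how much of this reduction is available.

The closest earlier results concern particular procedures. Tan, Chiong and Moon (2018) match generalized least squares when $\Omega$ is sparse enough to be estimated accurately. Wager, Du, Taylor and Tibshirani (2016) show that the variance of a regression-adjusted treatment effect estimate is governed by the prediction error of the adjustment, even if the adjustment is inconsistent. They conclude efficiency when it is consistent. Robinson, Malinas and Hero (2020) find the best matched filter among those built from covariance shrinkage estimators. None of these results excludes a better procedure of another kind, such as the full-likelihood posterior, once consistent estimation fails.

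This paper shows that linear prediction of one error from the others accounts for the entire gain. Theorem 4.1 states that if any selector succeeds at squared signal $2v\log p/n$, then some linear predictor achieves error $v$ from $n+o(n)$ observations. Theorem 4.2 shows that the GKM pseudo-posterior attains this threshold after the prediction is subtracted from the response. The level $v$ may depend on $\Sigma$, and the covariance class is arbitrary. Sparse, dense and spectral restrictions are therefore all covered, as is adaptation between them.

Section 2 describes the model and states the three-observation inequality. Section 3 defines the procedure, and Section 4 contains the main results. Section 5 computes the threshold in specific classes. Section 6 treats regression adjustment. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $e_1$ for the first unit vector. Throughout, $\ell=\log(np)$. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

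## 2. Model formulation

### 2.1. The selection problem

Let $x_t\in\mathbb R^{dp}$ stack $X^{t-1},\dots,X^{t-d}$, so that (1) reads $X^t=\Phi'x_t+\varepsilon^t$. We observe $n$ consecutive transitions $(x_t,X^t)$ of the stationary process. Let $\Gamma=\operatorname{Cov}(x_t)$, and let $\tilde A$ be the companion matrix.

The GKM pseudo-posterior factorizes over equations, so we study one equation, say the first. Let $\phi$ be the first column of $\Phi$ and $S$ its support. We measure the signal by

$$s^2=\min_{T:\,|T|<|S|}\frac{\operatorname{Var}(\phi'x_t\mid x_{t,T})}{|S|-|T|},$$

with $s=\infty$ if $S$ is empty. The ratio $s^2/\min_{j\in S}\phi_j^2$ lies between the extreme eigenvalues of $\Gamma$.

### 2.2. Predicting one error from the others

Fix $\kappa\ge2$. Let $\mathcal C_n$ be any set of $p\times p$ covariance matrices with eigenvalues in $[1/\kappa,\kappa]$. A linear predictor of $\varepsilon_1$ from $\varepsilon_2,\dots,\varepsilon_p$ has residual $c'\varepsilon$ with $c_1=1$. Put

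$$R_\Sigma(c)=c'\Sigma c,\qquad \mathcal K=\{c\in\mathbb R^p: c_1=1,\ \|c\|\le\kappa^2\}.$$

The minimum of $R_\Sigma$ is $1/\Omega_{11}$, attained at $\Omega e_1/\Omega_{11}\in\mathcal K$. A *level* is a sequence of functions $v=v_n:\mathcal C_n\to(0,\kappa]$.

**Definition.** A level $v$ is *$m_n$-predictable* if there are $\mathcal K$-valued functions $\hat c$ of $m_n$ i.i.d. $\mathcal N_p(0,\Sigma)$ vectors such that

$$\sup_{\Sigma\in\mathcal C_n}\mathbb E\big(R_\Sigma(\hat c)-v(\Sigma)\big)_+\to0 .$$

Now draw $\Sigma$ from a finitely supported prior, and let $\mathcal D_m$ be generated by $\varepsilon^1,\dots,\varepsilon^m$. Define

$$a_m=\mathbb E[\Sigma\mid\mathcal D_m]^{-1}e_1,\qquad c_m^*=a_m/(a_m)_1\in\mathcal K,\qquad L_m=\mathbb E(a_m)_1\in[1/\kappa,\kappa].$$

Thus $c_m^*$ is the Bayes linear predictor, and $L_m$ is the mean reciprocal of its posterior risk. Let $U_\Sigma(a)=2a_1-a'\Sigma a$. For every square-integrable $\mathcal D_m$-measurable $a$, completing the square gives

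$$\mathbb E\,U_\Sigma(a)=L_m-\mathbb E\,(a-a_m)'\Sigma(a-a_m). \tag{2}$$

In particular, $L_m$ is nondecreasing in $m$.

The corresponding quantity for unrestricted procedures is

$$J_m=\mathbb E\big(\mathbb E[e_1'\Omega\varepsilon^{m+1}\mid\mathcal D_{m+1}]\big)^2 .$$

This is the mean Fisher information of the predictive density of $\varepsilon^{m+1}$ for a shift of its first coordinate.

**Proposition 2.1 (Three-observation inequality).**

(a) *Let $g:\mathbb R^p\to\mathbb R$ be smooth, with $g$ and $\nabla g$ of polynomial growth. For i.i.d. $Z_1,Z_2,Z_3\sim\mathcal N_p(0,\Sigma)$, set*

$$\hat a=\int_{\mathbb S^2}\nabla g(\xi_1Z_1+\xi_2Z_2+\xi_3Z_3)\,d\xi,$$

*where $d\xi$ is the uniform probability measure on the unit sphere of $\mathbb R^3$. Then, for every $\Sigma$,*

$$\mathbb E\hat a=\mathbb E\nabla g(Z_1),\qquad \mathbb E\,\hat a'\Sigma\hat a\le\mathbb E\,g(Z_1)^2 .$$

(b) *For every finitely supported prior and all $p$ and $m$,*

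$$L_m\le J_m\le L_{m+3}.$$

Part (a) converts any nonlinear function into a linear one, with the same mean gradient and no larger second moment, without knowledge of $\Sigma$.

## 3. Bayesian VAR model formulation based on an adjusted pseudo-likelihood

Fix a tolerance $\delta\in(0,1)$ and a cutoff $M$ for the model size. Put $B=\lceil4/\delta\rceil$ and $\delta'=\delta/20$. Cut the sample into $B+1$ consecutive pieces of $\lfloor n/(B+1)\rfloor$ transitions, and drop the first $\lceil\ell^2\rceil$ transitions of each. Call the remainders *blocks* $0,1,\dots,B$. Each has $n_0$ transitions, and we set $N=Bn_0$.

*Pilot.* On block 0, regress each series on the set $T$, $|T|\le M$, that minimizes the residual sum of squares plus $\ell^2|T|$. Let $\hat\phi_l$ be the resulting estimate for equation $l$.

*Adjustment.* A *rule* is a $\mathcal K$-valued function of $B-1$ blocks. For $b=1,\dots,B$, let $\hat c^{(b)}$ be its value on blocks $\{1,\dots,B\}\setminus\{b\}$. For $t$ in block $b$, define

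$$\tilde y_t=X_1^t+\sum_{l\ge2}\hat c^{(b)}_l\,(X_l^t-\hat\phi_l'x_t).$$

This follows the cross-estimation scheme of Wager et al. (2016).

*Pseudo-posterior.* Treat the $N$ values $\tilde y_t$ as independent $\mathcal N(\phi'x_t,\sigma^2)$ variables. Given a model $T$, let $\phi_T\sim\mathcal N(0,\tau^2\sigma^2I)$ and $\sigma^2\sim\text{Inv.Gamma}(\alpha_0,\beta_0/2)$, with fixed hyperparameters. Give $T$ prior mass proportional to $(\tau\sqrt N\,p^{-1-\delta'})^{|T|}$ for $|T|\le M$. With $\mathbf X$ the design matrix of blocks $1,\dots,B$,

$$\pi_{\rm pseudo}(T\mid\mathcal Y)\propto p^{-(1+\delta')|T|}\left|\frac{\mathbf X_T'\mathbf X_T}{N}+\frac{I}{N\tau^2}\right|^{-1/2}(Q_T+\beta_0)^{-N/2-\alpha_0}, \tag{3}$$

where $Q_T=\min_\theta\{\|\tilde y-\mathbf X_T\theta\|^2+\|\theta\|^2/\tau^2\}$. This is one factor of GKM's formula (15), with a new response and a particular inclusion probability. The rule $\hat c\equiv e_1$ leaves the response unadjusted.

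## 4. Theoretical results

Let $\mathcal F_n$ be a set of coefficient matrices. We make the following assumptions.

**Assumption A1.** The lag $d$ is fixed, $p\to\infty$, and $\log p=n^{o(1)}$.

**Assumption A2.** For fixed $k\le M$ and $\lambda<1$ with $\kappa\lambda^d\ge2$, each $\Phi\in\mathcal F_n$ has at most $k$ nonzero entries in every row and column, and $\|\tilde A^h\|\le\kappa\lambda^h$ for all $h\ge0$.

**Assumption A3.** The nonzero coefficients of equations $2,\dots,p$ are at least $\ell^2/\sqrt n$ in absolute value.

- The eigenvalue bounds on $\mathcal C_n$ are those of GKM. Nothing else is assumed about this class.
- GKM allow the degrees and the stability constants to grow. We keep them bounded in order to obtain exact constants.
- Assumption A3 places the other equations above the detection boundary by a logarithmic factor, so that only the equation under study lies at the boundary.

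For a level $v$ and $r>0$, define

$$\Theta_n(v,r)=\{(\Phi,\Sigma)\in\mathcal F_n\times\mathcal C_n:\ ns^2\ge r\,v(\Sigma)\log p\}.$$

**Theorem 4.1 (Selection implies prediction).** *Assume A1. Suppose that $\mathcal F_n$ contains every matrix satisfying A2 that has a single nonzero entry, located in the first column. If some selectors $\hat S$ satisfy*

$$\inf_{\Theta_n(v,2)}\mathbb P(\hat S=S)\to1,$$

*then $v$ is $\lfloor n+n^{3/4}\rfloor$-predictable.*

The selector is arbitrary. It may be the mode of a full-likelihood posterior, and it may be given the coefficients of all other equations.

For the reverse implication the predictor must be computed from the series, because the errors are not observed. Apply a rule $\hat c$ to $B-1$ independent stationary blocks. Let $\mathcal H$ be generated by the initial states of these blocks and the matrices $\varepsilon^t\varepsilon^{t\prime}$. We say that the rule *tracks* $v$ if

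$$\sup_{\mathcal F_n\times\mathcal C_n}\Big\{\mathbb E\big(R_\Sigma(\hat c)-v(\Sigma)\big)_++\mathbb E\big\|\hat c-\mathbb E[\hat c\mid\mathcal H]\big\|\Big\}\to0. \tag{4}$$

The second term vanishes whenever $\hat c$ is asymptotically equal to some function of the sample covariance of the true errors. That function may depend on $(\Phi,\Sigma)$.

**Theorem 4.2 (Strong selection consistency).** *Assume A1–A3, and suppose that the rule tracks $v$. Then*

$$\inf_{\Theta_n(v,2+\delta)}\mathbb E\,\pi_{\rm pseudo}(S\mid\mathcal Y)\to1 .$$

**Theorem 4.3 (Prediction implies tracking).** *Assume A1–A2 and $\log|\mathcal F_n|=o(n)$. Every $\lfloor(1-\delta)n\rfloor$-predictable level is tracked by some rule.*

**Corollary 4.4 (Equivalence).** *Assume A1. Let $\mathcal F_n$ consist of all matrices that satisfy A2–A3 and have at most $k_n^{\rm tot}\ge1$ nonzero entries, where $k_n^{\rm tot}\ell=o(n)$. For every class $\mathcal C_n$, every level $v$ and every $\delta\in(0,1)$:*

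(a) *If $v$ is $\lfloor(1-\delta)n\rfloor$-predictable, then for some rule the pseudo-posterior (3) is strongly selection consistent, uniformly over $\Theta_n(v,2+\delta)$.*

(b) *If $v$ is not $\lfloor(1+\delta)n\rfloor$-predictable, then no selector is uniformly consistent over $\Theta_n(v,2)$.*

**Remark 4.5.** Theorems 4.1 and 4.2 allow of order $p$ nonzero coefficients. We do not know whether Theorem 4.3 extends to such families for every covariance class. For these families, (4) has to be checked for the predictor at hand, as in Section 5. The rule in Theorem 4.3 comes from a minimax argument and is not claimed to be computationally efficient.

The proof of Theorem 4.1 has three steps. Successful selection forces the log Bayes factor of the true edge to be at least about $\log p$. A heat-flow argument expresses this log Bayes factor through the Fisher information of the Gaussian mixture. Proposition 2.1 then identifies that information with the precision of a linear predictor.

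In regression with a known isotropic design and a product prior, Reeves and Pfister (2019) prove a related Gaussian approximation for a new observation. Here the prior is arbitrary, and the covariance of the predictors is itself unknown.

## 5. Thresholds for specific covariance classes

The unadjusted rule tracks $\Sigma_{11}$ on every class, and no predictor has error below $1/\Omega_{11}$. The next result shows when each extreme is the exact answer. It places no restriction on the total number of edges. Let $\mathcal C_n^q$ consist of all $\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$ for which at most $q\le p-1$ of $\Omega_{12},\dots,\Omega_{1p}$ are nonzero.

**Corollary 5.1.** *Assume A1, and let $\mathcal F_n$ consist of all matrices satisfying A2–A3.*

(a) *If $q\log(ep/q)/n\to0$, some rule tracks $1/\Omega_{11}$ on $\mathcal C_n^q$. The threshold is $ns^2=2\log p/\Omega_{11}$, as for known $\Sigma$.*

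(b) *Suppose that $q\log(ep/q)/n\to\infty$. Fix $\rho\in(0,1-1/\kappa]$, and restrict $\mathcal C_n^q$ to the matrices with $\Sigma_{11}=1$ and $1/\Omega_{11}=1-\rho^2$. The unadjusted pseudo-posterior is strongly selection consistent on $\Theta_n(1,2+\delta)$, and no selector is uniformly consistent on $\Theta_n(1,2-\delta)$.*

Part (b) includes unstructured covariances with $p/n\to\infty$. In that setting, ignoring the correlations is minimax optimal down to the constant, even though the other errors explain a fraction $\rho^2$ of the variance.

Intermediate thresholds arise between these regimes. For

$$\Sigma_\beta=\begin{pmatrix}1&\beta'\\ \beta&I\end{pmatrix}\quad\text{we have}\quad R_{\Sigma_\beta}\big((1,-\hat\beta')'\big)=1-\|\beta\|^2+\|\hat\beta-\beta\|^2. \tag{5}$$

Predictability then becomes estimation in isotropic linear regression. Exact results for that problem, such as those of Dicker (2016) and of Reeves, Xu and Zadik (2019), can therefore be used in Corollary 4.4.

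**Remark 5.2.** Let $p=O(n)$. Consider a $\mathcal K$-valued predictor that is Lipschitz in the sample covariance for the spectral norm, uniformly in $n$ on bounded sets. Compute a pilot on one training block, and apply the predictor to the residuals of the others. By (8) below, the residual and error sample covariances differ by $o_P(1)$ in spectral norm. The resulting rule tracks every level that the predictor attains from $(B-2)n_0$ true errors.

## 6. Extension to regression adjustment

Suppose that we observe $\mathbf y=\theta\mathbf x+\mathbf u\in\mathbb R^n$ and a covariate matrix $\mathbf W$. Here $\mathbf x$ is a fixed unit vector, and the rows of $(\mathbf u,\mathbf W)$ are i.i.d. $\mathcal N_p(0,\Sigma)$ with $\Sigma\in\mathcal C_n$. Let

$$V_m=\inf_{\hat c}\sup_{\Sigma\in\mathcal C_n}\mathbb E\,R_\Sigma(\hat c)$$

be the minimax error of $\mathcal K$-valued linear prediction from $m$ observations.

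**Theorem 6.1.** *For all $n$, $p$ and $\mathcal C_n$,*

$$V_{n+2}\le\inf_{\hat\theta}\ \sup_{\theta\in\mathbb R,\ \Sigma\in\mathcal C_n}\mathbb E(\hat\theta-\theta)^2\le V_{n-1}.$$

The upper bound is essentially Proposition 1 of Wager et al. (2016). The lower bound is a finite-sample converse to it.

## Appendix: Proofs

### A.1. Standard facts

**(F1)** Under A2, the eigenvalues of $\Gamma$ are bounded away from zero and infinity, and the spectral density of $x_t$ is bounded. For a centered stationary Gaussian sequence $\zeta_t$ with bounded spectral density,

$$\mathbb P\Big(\Big|m^{-1}\sum_{t\le m}\zeta_t^2-\mathbb E\zeta_1^2\Big|>y\Big)\le2e^{-c_0m\min(y,y^2)}.$$

See Basu and Michailidis (2015), Section 2. Consequently the sample covariance of $x_t$ on any block equals $\Gamma+o_P(1)$ in $\|\cdot\|_{\max}$.

**(F2)** Let $h_t$ be predictable. Suppose that, given the past, $\zeta_t$ is standard normal or a uniform random sign. Then

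$$\mathbb P\Big(\sum h_t\zeta_t>y,\ \sum h_t^2\le V\Big)\le e^{-y^2/(2V)}.$$

This follows from the exponential supermartingale; compare de la Peña (1999).

**(F3)** Consider all $\mathcal K$-valued rules in a family of distributions with Lebesgue densities. Suppose that each risk functional is convex and $L^1$-continuous. Then the minimax risk equals the supremum of the Bayes risks over finitely supported priors. This is the minimax theorem of Fan (1953), since the rules form a weak* compact convex set on which each risk is lower semicontinuous.

Uniform statements are proved along arbitrary sequences of parameters or of finitely supported priors.

### A.2. Proof of Proposition 2.1

(a) Each $Z_\xi=\sum_i\xi_iZ_i$ has law $\mathcal N_p(0,\Sigma)$, which gives the first identity.

Let $(Z,Z^\rho)$ be jointly Gaussian with marginal covariance $\Sigma$ and cross-covariance $\rho\Sigma$. The Gaussian interpolation identity states that

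$$\frac{d}{d\rho}\mathbb E\,g(Z)g(Z^\rho)=\mathbb E\,\nabla g(Z)'\Sigma\nabla g(Z^\rho).$$

The pair $(Z_\xi,Z_{\tilde\xi})$ has this law with $\rho=\xi'\tilde\xi$. For independent uniform points of $\mathbb S^2$, this inner product is uniform on $[-1,1]$. Hence

$$\mathbb E\,\hat a'\Sigma\hat a=\frac12\int_{-1}^1\frac{d}{d\rho}\mathbb E\,g(Z)g(Z^\rho)\,d\rho=\frac{\mathbb Eg(Z)^2-\mathbb Eg(Z)g(-Z)}2\le\mathbb Eg(Z)^2 .$$

(b) Put $\eta=e_1'\Omega\varepsilon^{m+1}$, and write $\mathbb E[\eta\mid\mathcal D_{m+1}]=g(\varepsilon^{m+1})$, where the function $g$ depends on $\mathcal D_m$. Since $\mathbb E[\eta\,\varepsilon^{m+1}\mid\Sigma,\mathcal D_m]=e_1$,

$$0\le\mathbb E\big(g(\varepsilon^{m+1})-a_m'\varepsilon^{m+1}\big)^2=J_m-L_m. \tag{6}$$

The function $g$ is a negative score of a finite Gaussian mixture, so it satisfies the conditions of (a). Gaussian integration by parts gives

$$\mathbb E\,\partial_1g(\varepsilon^{m+1})=\mathbb E\,\eta\,g(\varepsilon^{m+1})=J_m .$$

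Apply (a), conditionally on $(\Sigma,\mathcal D_m)$, to $\varepsilon^{m+1},\varepsilon^{m+2},\varepsilon^{m+3}$. The resulting $\hat a$ is $\mathcal D_{m+3}$-measurable and satisfies $\mathbb EU_\Sigma(\hat a)\ge2J_m-J_m$. By (2), $J_m\le L_{m+3}$. $\square$

### A.3. Proof of Theorem 4.1

Take any sequence of finitely supported priors on $\mathcal C_n$, and let $\nu=\lceil\sqrt n\rceil$. Since $L_m$ is bounded and nondecreasing, there is an integer $m\in[n,n+n^{3/4}]$ with

$$L_{m+\nu+2}-L_m=O(n^{-1/4}).$$

In this subsection only, $N=m+\nu$. By Proposition 2.1,

$$J_{N-1}-L_m\to0. \tag{7}$$

By (F3) and boundedness of the loss, it suffices to prove that $R_\Sigma(c_m^*)\le v(\Sigma)+o_P(1)$.

Let $\mathbf E=(\mathbf u,\mathbf W)$ have rows $\varepsilon^1,\dots,\varepsilon^N$, with first column $\mathbf u$. Let $f$ be its marginal density. Define

$$\eta=\mathbf E\Omega e_1,\qquad \psi=-\nabla_{\mathbf u}\log f(\mathbf E)=\mathbb E[\eta\mid\mathbf E],\qquad \hat J=\|\psi\|^2/N .$$

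For every orthogonal $N\times N$ matrix $O$, we have $f(O\mathbf E)=f(\mathbf E)$ and $\psi(O\mathbf E)=O\psi(\mathbf E)$.

**Lemma A.1.** $\hat J=1/R_\Sigma(c_m^*)+o_P(1)$.

*Proof.* For $t>m$, the calculation in (6) gives

$$\mathbb E(\psi_t-a_m'\varepsilon^t)^2=J_{N-1}-L_m\to0 .$$

Given $(\Sigma,\mathcal D_m)$, the pairs $(a_m'\varepsilon^t,\eta_t)$, $t>m$, are i.i.d. Gaussian with bounded variances. Therefore, up to errors that vanish in $L^1$,

$$\frac1\nu\sum_{t>m}\psi_t^2=a_m'\Sigma a_m,\qquad \frac1\nu\sum_{t>m}\psi_t\eta_t=(a_m)_1 .$$

Taking the conditional expectation of the second relation given $\mathbf E$ shows that the first average also equals $(a_m)_1+o_P(1)$.

The law of $\psi$ is rotation invariant and $\nu\to\infty$, so the first average equals $\hat J+o_P(1)$ as well. Finally, $1/R_\Sigma(c_m^*)=(a_m)_1^2/a_m'\Sigma a_m$. $\square$

**Lemma A.2.** *Let $z\sim\mathcal N_N(0,I)$ be independent of $(\Sigma,\mathbf E)$. For every fixed $K$,*

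$$\sup_{|h|\le K}\left|\frac1{\log p}\log\frac{f(\mathbf u,\mathbf W)}{f(\mathbf u+h\sqrt{\log p/N}\,z,\mathbf W)}-\frac{h^2}2\hat J\right|\overset{P}{\to}0 .$$

*Proof.* First fix $h>0$; negative $h$ follows by symmetry. Put $\omega=h^2\log p/N$ and $\mathbf E^\omega=(\mathbf u+\sqrt\omega z,\mathbf W)$. Let $f^\omega$ be the density of $\mathbf E^\omega$, and let $\psi^\omega$ be its negative score in the first column, evaluated at $\mathbf E^\omega$. Set

$$I(\omega)=\mathbb E\|\psi^\omega\|^2,\qquad \Lambda=\log f(\mathbf E)-\log f^\omega(\mathbf E^\omega).$$

The score identities for a Gaussian convolution and de Bruijn's identity (Stam (1959)) give

$$\psi^\omega=\mathbb E[\psi\mid\mathbf E^\omega]=\omega^{-1/2}\mathbb E[z\mid\mathbf E^\omega],\qquad \mathbb E\Lambda=\frac12\int_0^\omega I(y)\,dy\le\frac\omega2I(0).$$

Given $\Sigma$, the rows of $\mathbf E^\omega$ are i.i.d. with covariance $\Sigma+\omega e_1e_1'$. The Kullback–Leibler divergence of their joint law from that of $\mathbf E$ is at most $N\kappa^2\omega^2/4\to0$. This has two consequences.

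First, $\log(f^\omega/f)(\mathbf E^\omega)=o_P(1)$.

Second, apply (2) and (6) to the perturbed prior, using as a trial vector the bounded function $a_m$ evaluated at the perturbed rows. Closeness in total variation gives $I(\omega)/N\ge L_m-o(1)$. By (7),

$$\mathbb E\|\psi-\psi^\omega\|^2=I(0)-I(\omega)=o(N).$$

Let $\mu=\sqrt\omega\,\psi^\omega$. By Bayes' formula, the log-ratio of the conditional density of $z$ given $\mathbf E^\omega$ to the $\mathcal N(\mu,I)$ density is

$$\Xi=\Lambda-z'\mu+\|\mu\|^2/2 .$$

Its mean satisfies

$$\mathbb E\Xi=\mathbb E\Lambda-\frac\omega2I(\omega)\le\frac\omega2\big(I(0)-I(\omega)\big)=o(\log p).$$

The negative part of a log-likelihood ratio has mean at most one, so $\Xi=o_P(\log p)$.

The variable $\zeta=(z-\mu)'\mu/\|\mu\|$ is standard normal under $\mathcal N(\mu,I)$; set $\zeta=0$ if $\mu=0$. The variational inequality for relative entropy gives $\mathbb E\zeta^2/4\le\mathbb E\Xi+\log\sqrt2$. Hence $(z-\mu)'\mu=o_P(\log p)$, and

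$$\Lambda=\Xi+(z-\mu)'\mu+\tfrac12\|\mu\|^2=\tfrac12h^2\hat J\log p+o_P(\log p).$$

This proves the claim for fixed $h$.

Because $\Omega_{11}\le\kappa$, the function $\mathbf u\mapsto\log f(\mathbf u,\mathbf W)+\kappa\|\mathbf u\|^2/2$ is convex. The normalized log-ratio in the lemma, minus $\kappa h^2\|z\|^2/(2N)$, is therefore concave in $h$. Since $\hat J=O_P(1)$, convergence on every finite grid of $[-K-1,K+1]$ implies uniform convergence on $[-K,K]$. $\square$

*Selection forces a large Bayes factor.* For $j\in\{2,\dots,p\}$ and small $\theta>0$, consider the VAR with

$$X_1^t=\theta X_j^{t-1}+\varepsilon_1^t,\qquad X_l^t=\varepsilon_l^t\quad(l\ge2).$$

It satisfies A2, and it has $S=\{j\}$ and $s^2=\theta^2\Sigma_{jj}$.

Let $\mathbf x_j=(0,\varepsilon_j^1,\dots,\varepsilon_j^{N-1})'$, which is a function of $\mathbf W$. Rows $2,\dots,N$ of $(\mathbf u+\theta\mathbf x_j,\mathbf W)$ form a stationary stretch of this VAR, long enough to apply $\hat S$. For fixed $(j,\theta)$, the marginal density of this matrix is

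$$f_{j,\theta}(\mathbf y,\mathbf W)=f(\mathbf y-\theta\mathbf x_j,\mathbf W).$$

Fix $\gamma\in(0,1/2)$ and let $G=\lceil2\kappa^2/\gamma\rceil$. Consider the grid $\sqrt{i\gamma\log p/n}$, $1\le i\le G$. Let $\theta_j=\theta_j(\Sigma)$ be its smallest point satisfying the left inequality in

$$2v(\Sigma)\log p\le n\theta_j^2\Sigma_{jj}\le(2v(\Sigma)+\kappa\gamma)\log p .$$

The right inequality then also holds. Put

$$\mathbf Y_j=(\mathbf u+\theta_j\mathbf x_j,\mathbf W),\qquad \Lambda_j=\log\frac{f_{j,\theta_j}(\mathbf Y_j)}{f(\mathbf Y_j)}=\log\frac{f(\mathbf E)}{f(\mathbf Y_j)} .$$

A union bound over the grid, followed by a change of measure, gives

$$\sum_{j=2}^p\mathbb P\big(\hat S(\mathbf Y_j)=\{j\},\ \Lambda_j\le(1-\gamma)\log p\big)\le Gp^{1-\gamma}\sum_{j=2}^p\int_{\{\hat S=\{j\}\}}f\le Gp^{1-\gamma}.$$

The selector is uniformly consistent on $\Theta_n(v,2)$. Hence there is a deterministic $j=j_n$ with

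$$\mathbb P\big(\Lambda_j>(1-\gamma)\log p\big)\to1 .$$

*Decoupling the lagged regressor.* Let $\mathbf w$ be the $j$th column of $\mathbf E$. Given $(\Sigma,\mathbf E)$, draw $O$ uniformly from the orthogonal matrices that fix $\mathbf w$, and put $\mathbf E^*=(\mathbf u^*,\mathbf W^*)=O\mathbf E$.

Given $(\Sigma,\mathbf w)$, the law of $\mathbf E$ is invariant under these matrices. So, conditionally on $(\Sigma,\mathbf w)$, the matrix $\mathbf E^*$ has the law of $\mathbf E$ and is independent of $O$. With $P$ the projection onto $\mathbf w$,

$$O\mathbf x_j=P\mathbf x_j+\|(I-P)\mathbf x_j\|\,\xi,$$

where, given $(\Sigma,\mathbf E^*)$, the vector $\xi$ is uniform on the unit sphere of $\mathbf w^\perp$.

Take independent variables $\chi\sim\chi_{N-1}$ and $z_0\sim\mathcal N(0,1)$. Then $z=\chi\xi+z_0\mathbf w/\|\mathbf w\|$ is standard normal and independent of $(\Sigma,\mathbf E^*)$. Since $\mathbf w'\mathbf x_j=O_P(\sqrt N)$ and $\|\mathbf x_j\|=\sqrt{N\Sigma_{jj}}+O_P(1)$,

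$$O\mathbf x_j=\sqrt{\Sigma_{jj}}\,z+\mathbf r,\qquad\|\mathbf r\|=O_P(1).$$

Let $\bar{\mathbf u}=\mathbf u^*+\theta_j\sqrt{\Sigma_{jj}}\,z$. The Kullback–Leibler bound in Lemma A.2 holds conditionally on $\Sigma$, so $\|\psi(\bar{\mathbf u},\mathbf W^*)\|=O_P(\sqrt N)$. The convexity noted in that lemma gives

$$\log\frac{f(\bar{\mathbf u},\mathbf W^*)}{f(\bar{\mathbf u}+\theta_j\mathbf r,\mathbf W^*)}\le\theta_j\|\mathbf r\|\,\|\psi(\bar{\mathbf u},\mathbf W^*)\|+\frac\kappa2\theta_j^2\|\mathbf r\|^2=O_P(\sqrt{\log p}).$$

Both $f$ and $\hat J$ are rotation invariant, and $N/n\to1$. Lemma A.2, applied to $(\mathbf E^*,z)$, now yields

$$\Lambda_j/\log p\le\big(v(\Sigma)+\kappa\gamma/2\big)\hat J+o_P(1).$$

Together with the lower bound on $\Lambda_j$ and Lemma A.1, this gives

$$R_\Sigma(c_m^*)\le\frac{v(\Sigma)+\kappa\gamma/2}{1-\gamma}+o_P(1).$$

Since $\gamma$ is arbitrary, the proof is complete. $\square$

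### A.4. Proof of Theorem 4.2

*Independent blocks.* Let $H=\lceil\ell^2\rceil$. Given the state $x$ at the start of a gap, the state at its end has law

$$\mathcal N\big(\tilde A^Hx,\ \Gamma-\tilde A^H\Gamma\tilde A^{H\prime}\big).$$

Its mean Kullback–Leibler divergence from $\mathcal N(0,\Gamma)$ is $O(p\lambda^{2H})\to0$. We may therefore take the blocks to be independent and stationary.

*The pilot.* By (F1) and (F2), $\max_{j,l}|\sum_tx_{tj}\varepsilon_l^t|=O_P(\sqrt{n\ell})$ on block 0. Consider any fit of equation $l$ with at most $M$ regressors and coefficient error $\Delta_l$. Its residual sum of squares is at least

$$\sum_t(\varepsilon_l^t)^2+c_0n\|\Delta_l\|^2-O_P(\ell),$$

uniformly over such fits. The true model has residual sum of squares at most $\sum_t(\varepsilon^t_l)^2$.

Hence, with probability tending to one, no selected model is larger than the true one, and $\max_l\|\Delta_l\|\le C\ell/\sqrt n$. By A3, the selected supports are then correct for all $l\ge2$. Call this event $\mathcal E$. The degree bound and the least squares formula give

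$$\|\hat\Phi-\Phi\|=o_P(1),\qquad \max_{l\ge2}\mathbb E\big[\|\Delta_l\|^2;\mathcal E\big]\le C/n, \tag{8}$$

where $\mathcal E$ is understood to include the entrywise bound in (F1).

*The adjusted errors.* Let $\mathcal H$ now refer to all of blocks $1,\dots,B$. Put

$$c^{(b)}=\mathbb E[\hat c^{(b)}\mid\mathcal H],\qquad \bar\sigma^2=B^{-1}\sum_{b=1}^BR_\Sigma(c^{(b)}).$$

The pair $(\hat c^{(b)},c^{(b)})$ is independent of blocks $0$ and $b$. By (4), $1/\kappa\le\bar\sigma^2\le v(\Sigma)+o_P(1)$.

For $t$ in block $b$, let $u_t=c^{(b)\prime}\varepsilon^t$. Then $\tilde y_t=\phi'x_t+\tilde u_t$, where

$$\tilde u_t=u_t+(\hat c^{(b)}-c^{(b)})'\varepsilon^t-x_t'\sum_{l\ge2}\hat c_l^{(b)}\Delta_l .$$

On $\mathcal E$, the degree bound gives

$$\Big\|\sum_{l\ge2}\hat c^{(b)}_l\Delta_l\Big\|^2\le k\sum_{l\ge2}(\hat c^{(b)}_l)^2\|\Delta_l\|^2 .$$

By (8) and independence, the last term in $\tilde u_t$ has Euclidean norm $O_P(1)$ over the block. Given the other blocks, the middle term is Gaussian noise of variance $o_P(1)$, to which (F2) applies. With $z=\mathbf X'u/\sqrt N$ and $\tilde z=\mathbf X'\tilde u/\sqrt N$, we obtain

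$$\|\tilde z-z\|_{\max}=o_P(\sqrt{\log p}),\qquad\|\tilde u\|^2/N=\bar\sigma^2+o_P(1). \tag{9}$$

*Tails of the scores.* We first claim that

$$\Big\|N^{-1}\sum_tu_t^2x_tx_t'-\bar\sigma^2\Gamma\Big\|_{\max}=o_P(1). \tag{10}$$

Given the other blocks, $\sum_tx_{tj}x_{tj'}(u_t^2-R_\Sigma(c^{(b)}))$ is a martingale on block $b$. With probability tending to one, all $|x_{tj}|$ are at most $\ell$. Bernstein's inequality then bounds all these martingales by $O_P(\ell^3\sqrt n)=o_P(n)$, and (F1) gives (10).

Given $\mathcal H$, each $\varepsilon^t$ is determined up to a sign. These signs are independent and uniform, the vectors $c^{(b)}$ are fixed, and $x_t$ depends only on earlier signs. So (F2) applies to $\alpha'z$ for each fixed $\alpha$, across all blocks at once.

Fix a small $\gamma>0$. By (10), there is an event $\mathcal G$ of probability tending to one on which

$$\sum_tu_t^2(\alpha'x_t)^2\le(1+\gamma)N\bar\sigma^2\alpha'\Gamma\alpha\quad\text{for all $M$-sparse }\alpha .$$

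Let $\chi_T^2=z_T'(\bar\sigma^2\Gamma_{TT})^{-1}z_T$. Applying (F2) on a finite net of directions gives, for $|T|\le M$,

$$\mathbb P(\chi_T>y,\ \mathcal G)\le C_\gamma\exp\{-y^2/(2(1+\gamma)^3)\}.$$

Thus $\exp\{\chi_T^2/(2(1+\gamma)^4)\}$ has bounded mean on $\mathcal G$. Markov's inequality and the bound $\sum y_i^a\le(\sum y_i)^a$ for $a\ge1$ give, for every fixed $a\ge1$ and $i\le M$,

$$\sum_{|T|=i}e^{a\chi_T^2/2}=O_P\big(p^{\,ia(1+\gamma)^4}\big). \tag{11}$$

*Comparing models.* The following splitting is in the spirit of Jin, Zhang and Zhang (2014). Join $j$ and $j'$ by an edge if $|\Gamma_{jj'}|>\gamma$. Since $\|\Gamma\|\le C$, this graph has degrees at most $C/\gamma^2$. The set $\mathcal V$ of vertices within distance $M$ of $S$ therefore has bounded size. By (9) and the tail bound, $\max_{j\in\mathcal V}|\tilde z_j|=o_P(\sqrt{\log p})$.

For a model $T$, let $T_1\subset\mathcal V$ consist of its members that belong to $S$ or are connected to $S$ within $T\cup S$. Let $T_2=T\setminus T_1$. For $\theta$ supported on $T$, write

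$$\sqrt N(\theta-\phi)=\alpha_1+\alpha_2,$$

with $\alpha_1$ supported on $T_1\cup S$ and $\alpha_2$ on $T_2$. The entries of $\Gamma$ between these two sets are at most $\gamma$ in absolute value. With $C$ independent of $\gamma$, and with probability tending to one,

$$\|\tilde y-\mathbf X\theta\|^2-\|\tilde u\|^2\ge(1-C\gamma)(\alpha_1'\Gamma\alpha_1+\alpha_2'\Gamma\alpha_2)-2\tilde z'(\alpha_1+\alpha_2).$$

Moreover, $\alpha_1'\Gamma\alpha_1\ge N\operatorname{Var}(\phi'x_t\mid x_{t,T_1})$. Define

$$g(T_1)=\min\Big\{\frac{N\operatorname{Var}(\phi'x_t\mid x_{t,T_1})}{2\bar\sigma^2\log p},\ 2k\Big\}.$$

Use $2\tilde z'\alpha_1\le\gamma\alpha_1'\Gamma\alpha_1+o_P(\log p)$ and minimize over $\alpha_2$. Uniformly in $T$,

$$Q_T-\|\tilde u\|^2\ge2\bar\sigma^2(1-C\gamma)g(T_1)\log p-(1+C\gamma)\bar\sigma^2\chi_{T_2}^2-o_P(\log p).$$

The right side is uniformly $O_P(\log p)=o_P(N)$. Also $Q_S\le\|\tilde u\|^2+C$, and the determinants in (3) are bounded away from zero and infinity with probability tending to one. Expanding the logarithm in (3) and using (9),

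$$\frac{\pi_{\rm pseudo}(T\mid\mathcal Y)}{\pi_{\rm pseudo}(S\mid\mathcal Y)}\le p^{o_P(1)}\,p^{-D(T_1)}\,p^{-(1+\delta')|T_2|}\,e^{(1+C\gamma)\chi_{T_2}^2/2},$$

where

$$D(T_1)=(1-C\gamma)g(T_1)+(1+\delta')(|T_1|-|S|).$$

Clearly $D(S)=0$. Since $(2+\delta)B/(B+1)\ge2+\delta/4>2(1+2\delta')$, we have $Ns^2\ge2(1+2\delta')\bar\sigma^2\log p$ with probability tending to one. For small $\gamma$, this implies $D(T_1)\ge c_0>0$ whenever $T_1\ne S$:

- If $|T_1|>|S|$, the second term of $D$ is at least one.
- If $|T_1|<|S|$, the definition of $s$ gives $g(T_1)\ge(1+2\delta')(|S|-|T_1|)$.
- If $|T_1|=|S|$, a true parent is missing, so the conditional variance is at least a constant multiple of $s^2$.

There are boundedly many sets $T_1$. By (11), the factors involving $T_2$, summed over nonempty $T_2$, are $O_P(p^{-c_0})$ for small $\gamma$. The sum of the posterior ratios over $T\ne S$ therefore tends to zero in probability. $\square$

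### A.5. Proofs of Theorem 4.3 and Corollary 4.4

The risk in (4) is convex and $L^1$-continuous. By (F3), it suffices to make it vanish under any sequence of finitely supported priors on $\mathcal F_n\times\mathcal C_n$.

Number the training transitions consecutively. For large $n$ there are at least $(1-\delta/2)n$ of them. Enlarge $\mathcal D_m$ to include $\Phi$ and the initial states of the blocks, and redefine $a_m$, $c_m^*$ and $L_m$ accordingly. Identity (2) remains valid.

Choose $\nu=o(n)$ with $\nu/(1+\log|\mathcal F_n|)\to\infty$. By monotonicity, there is an $m$ with

$$(1-\delta)n\le m\le(1-\delta/2)n-\nu,\qquad L_{m+\nu}-L_m\to0 .$$

We use transitions $m+1,\dots,m+\nu$ for validation.

*The Bayes predictor attains $v$.* Let $\tilde c$ be the assumed predictor, applied to the first $\lfloor(1-\delta)n\rfloor$ true errors. Choose whichever of $\tilde c$ and $c_m^*$ has the smaller empirical risk on the true validation errors. Divide it by that empirical risk, clipped to $[1/\kappa,\kappa^5]$, and call the result $a$.

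The vector $a$ is bounded and $\mathcal D_{m+\nu}$-measurable, and

$$U_\Sigma(a)=\max\{1/R_\Sigma(\tilde c),\,1/R_\Sigma(c_m^*)\}+o_P(1).$$

By (2), $\mathbb EU_\Sigma(a)\le L_{m+\nu}$. On the other hand, $1/R_\Sigma(c_m^*)=\max_yU_\Sigma(yc_m^*)\ge U_\Sigma(a_m)$, and the last quantity has mean $L_m$. Hence

$$\mathbb E\big(1/R_\Sigma(\tilde c)-1/R_\Sigma(c_m^*)\big)_+\to0,$$

and $R_\Sigma(c_m^*)\le v(\Sigma)+o_P(1)$.

*The Bayes predictor can be approximated without knowing $\Phi$.* For each coefficient matrix $F$ of positive prior mass, let $a(F)$ be the value that $a_m$ would take if $\Phi$ were $F$. It depends only on the initial states and the first $m$ observed transitions. Let $\hat a=a(\hat F)$, where $\hat F$ maximizes

$$\hat U(F)=2a(F)_1-\frac1\nu\sum_{t=m+1}^{m+\nu}\big\{a(F)'(X^t-F'x_t)\big\}^2 .$$

Given the parameters and the past, the variable in braces is Gaussian with variance $V=a(F)'\Sigma a(F)\le\kappa^3$. Whatever its mean, the conditional expectation of $\exp(-y\{\cdot\}^2)$ is at most $(1+2yV)^{-1/2}$ for $y>0$. Chernoff's inequality and a union bound give

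$$\max_F\big\{\hat U(F)-U_\Sigma(a(F))\big\}\le o_P(1).$$

The law of large numbers gives $\hat U(\Phi)=U_\Sigma(a_m)+o_P(1)$. Therefore $\mathbb EU_\Sigma(\hat a)\ge L_m-o(1)$.

By (2) at index $m+\nu$, both $\hat a$ and $a_m$ are within $o(1)$ of $a_{m+\nu}$ in $L^2$. So $\hat c=\hat a/\hat a_1\in\mathcal K$ satisfies $\mathbb E\|\hat c-c_m^*\|\to0$.

Given the parameters, $c_m^*$ is $\mathcal H$-measurable, because the Gaussian likelihood depends on the errors only through the matrices $\varepsilon^t\varepsilon^{t\prime}$. Thus the prior averages of both terms in (4) vanish. This proves Theorem 4.3. $\square$

Part (b) of Corollary 4.4 follows from Theorem 4.1.

For part (a), choose for each support a maximal $(np)^{-2}$-separated subset of $\mathcal F_n$ in Frobenius norm. The union $\mathcal F_n^\circ$ has log-cardinality $O(k_n^{\rm tot}\ell)=o(n)$, so Theorem 4.3 applies to it.

Replacing $\Phi$ by a neighbor in $\mathcal F_n^\circ$ with the same support changes $\Gamma$ in spectral norm, and also $s^2$, by $O((np)^{-2})$. It changes the law of the data by $o(1)$ in Kullback–Leibler divergence. The proof of Theorem 4.2 needs only $ns^2\ge(2+\delta-o(1))v(\Sigma)\log p$, so its conclusion transfers from $\mathcal F_n^\circ$ to $\mathcal F_n$. $\square$

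### A.6. Proof of Corollary 5.1

(a) Compute a pilot $\hat\Phi$ on one training block, and form the residuals $X^t-\hat\Phi'x_t$ on another. Given the pilot, they are a stationary Gaussian sequence. By (8), with probability tending to one its spectral density is bounded, and its covariance is $\Sigma+o_P(1)$ in spectral norm.

Let $\hat c$ minimize the empirical mean square of $c'(X^t-\hat\Phi'x_t)$ over $c\in\mathcal K$ with at most $q+1$ nonzero entries. The unit vectors of this sparsity have a support-preserving $1/4$-net of log-cardinality $O(q\log(ep/q))=o(n)$. By (F1), the empirical criterion equals $R_\Sigma(c)+o_P(1)$ uniformly.

Put $c^\circ=\Omega e_1/\Omega_{11}$. Then

$$(\hat c-c^\circ)'\Sigma(\hat c-c^\circ)=R_\Sigma(\hat c)-R_\Sigma(c^\circ)=o_P(1),$$

which gives (4). The matching lower bound follows from Theorem 4.1, since $R_\Sigma\ge1/\Omega_{11}$ on $\mathcal K$.

(b) Sufficiency follows from Theorem 4.2 with $\hat c\equiv e_1$. For necessity, it suffices by Theorem 4.1 to show that no constant level below one is $2n$-predictable.

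In (5), draw $\beta$ uniformly among the vectors with $q$ nonzero entries, each equal to $\pm\rho/\sqrt q$. Fix a unit vector $b$ and $\gamma\in(0,1)$. Hoeffding's inequality gives

$$\mathbb P(|b'\beta|>\gamma)\le2e^{-\gamma^2q/2}.$$

At most $4q/\gamma^2$ coordinates of $b$ exceed $\gamma/(2\sqrt q)$ in absolute value. The event $|b'\beta|>\gamma$ requires the support of $\beta$ to contain at least $\gamma^2q/4$ of them. For large $p/q$, this has probability at most

$$2^q\Big(\frac{4q}{\gamma^2(p-1)}\Big)^{\gamma^2q/4}.$$

Together, the two bounds give $\mathbb P(|b'\beta|>\gamma)\le2\exp\{-c_\gamma q\log(ep/q)\}$.

The mutual information between $\beta$ and $2n$ observations is at most $-n\log(1-\rho^2)$, by comparison with $\mathcal N_p(0,I)$. Fano's inequality therefore gives $\hat b'\beta=o_P(1)$ for every data-dependent unit vector $\hat b$. By (5), a predictor with direction $\hat b$ has risk at least $1-(\hat b'\beta)^2=1-o_P(1)$. $\square$

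### A.7. Proof of Theorem 6.1

Rotate the rows so that $\mathbf x$ is the first unit vector of $\mathbb R^n$. The first observed row is then $\theta e_1+\varepsilon^1$, and the other $n-1$ rows are true errors. Train $\hat c$ on those rows and take $\hat\theta=\hat c'(\theta e_1+\varepsilon^1)$. Its risk is $\mathbb ER_\Sigma(\hat c)$, which gives the upper bound.

For the lower bound, fix a finitely supported prior on $\Sigma$. The resulting experiment is a location family in $\theta$. Under squared error, its minimax risk equals the risk of the best equivariant estimator (Girshick and Savage (1951)). That risk is $\mathbb Eg(\varepsilon^1)^2$, where

$$g(\varepsilon^1)=\varepsilon_1^1-\mathbb E\big[\varepsilon_1^1\mid\varepsilon_2^1,\dots,\varepsilon_p^1,\ \varepsilon^2,\dots,\varepsilon^n\big].$$

Since $\partial_1g=1$, Proposition 2.1(a) yields a vector $\hat a$ with $\hat a_1=1$, computed from $(n-1)+3$ observations, such that $\mathbb E\,\hat a'\Sigma\hat a\le\mathbb Eg(\varepsilon^1)^2$. The Bayes linear predictor $c^*_{n+2}\in\mathcal K$ does at least as well. Taking the supremum over priors and applying (F3) completes the proof. $\square$
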